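# Minimax Dynamic Regret for Risk-Averse Learning with Varying Risk Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**—A risk-averse learner faces two kinds of change: its costs drift, and its own risk level moves. For online minimization of Conditional Value-at-Risk (CVaR), Wang, Wang and Johansson bounded the dynamic regret by $\tilde{\mathcal O}(T^{2/3}(V_f+V_\alpha)^{1/3})$, using polynomially many gradient samples per round. Here $V_f$ is the function variation and $V_\alpha$ the risk-level variation. We show that the two variations play different roles. For risk levels in a fixed interval, the dimension-free minimax regret has order
$$\sqrt T+T^{2/3}V_f^{1/3}+T^{3/5}\min\{V_\alpha,1\}^{1/5}+\min\big\{T^{2/3}(V_fV_\alpha)^{1/6},\,T^{5/7}V_f^{2/7}\big\},$$
truncated at $T$. In particular, the regret is sublinear for every sequence of risk levels once $V_f=o(T)$. Our algorithm attains this rate with one sample per round, without logarithmic factors, density assumptions or knowledge of the variations. The lower bound holds for any number of samples. With function values only and known variations, we obtain the same rate up to dimensional and logarithmic factors.

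**Index Terms**—Conditional Value-at-Risk, Dynamic regret, First-order optimization, Minimax lower bounds, Zeroth-order optimization

## I. Introduction

In online convex optimization, a learner commits to a decision before seeing its cost. When costs change over time, performance is measured by dynamic regret, the cumulative excess over the optimum of each round [1], [2]. If rare large losses matter most, the expected cost is often replaced by its Conditional Value-at-Risk (CVaR), the mean of the worst $\alpha$-fraction of outcomes [3].

For a fixed risk level, the variational formula of [3] turns CVaR minimization into a convex problem with an additional threshold variable. This permits stochastic gradient and prox-linear methods that use one sample per step [4], [5]. Nearly optimal sample complexity in $\alpha$ was obtained in [6], and bandit feedback was studied in [7]. More recently, [8] learned the threshold online to control CVaR on adversarial data.

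For risk-neutral convex costs with variation $V$, the optimal dynamic regret under noisy gradients is $T^{2/3}V^{1/3}$ [2]. Up to logarithms, this rate is attainable without knowing $V$ [9]. With an additional dimensional factor, it is also attainable from function values when $V$ is known [10].

The closest work is that of Wang, Wang and Johansson [11], who let both the cost and the risk level vary. Their main theorem gives regret $\tilde{\mathcal O}(T^{2/3}(V_f+V_\alpha)^{1/3}+T^{1-a/2})$ under a sampling condition that forces $\Omega(T^{1+a})$ samples in total. It assumes two-sided density bounds and a known value of $V_f+V_\alpha$. Their best zeroth-order bound is $\tilde{\mathcal O}(T^{4/5}(V_f+V_\alpha)^{1/5})$. Combining [3] with [2], [9] or [10] can reduce the sampling cost, but the resulting bounds still contain $T^{2/3}V_\alpha^{1/3}$. All these bounds are linear in $T$ if the risk level changes by a constant in every round.

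In this work, we use the fact that the learner knows its own risk level, as it does in [11]. Our contributions are as follows.

1. We give a first-order algorithm with the regret stated in the abstract, with explicit dependence on the sample size and the smallest risk level (Theorem 1).
2. We prove a matching lower bound for all horizons, variation budgets and sample sizes. With one sample per round, it holds in dimension $\mathcal O(\log T)$ up to a factor $\sqrt{\log T}$ (Theorem 2).
3. We prove corresponding upper and lower bounds for one function value per round (Theorem 3).

Several ingredients come from earlier work. Giesen et al. [12] showed that the solution path of a concavely parameterized problem has an $\epsilon$-approximation with $\mathcal O(\epsilon^{-1/2})$ points, and that this is tight. Lemma 2 and our hard instances rest on the same geometry. Partitioning a context space according to the observed contexts is standard [13], [14]. Experts with a shared gradient and a nonuniform prior are used in [15], and our penalized gradient estimate is related to the prox-linear step of [5]. The lower bounds use the hard function of [16] with a sign-guessing analysis as in [17], the disjoint caps of [18], and Assouad's method [19].

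Section II states the problem. Sections III and IV treat first- and zeroth-order feedback, and Section V concludes. Deferred proofs are in the Appendix.

**Notations:** The Euclidean norm is $\|\cdot\|$, the projection onto $\mathcal Z$ is $\mathcal P_{\mathcal Z}$, and $[y]_+=\max\{y,0\}$. For a nonnegative vector $q$, we write $|q|=\sum_iq_i$. The letter $c$ denotes a positive universal constant, and $\tilde{\mathcal O}$ hides polylogarithmic factors.

## II. Problem Formulation

Let $\mathcal X\subset\mathbb R^d$ be compact and convex. At time $t=1,\dots,T$, a cost $J_t(x,\xi)$ and a risk level $\alpha_t\in[\underline\alpha,\bar\alpha]\subset(0,1]$ are fixed. They may depend on the past; if they do not, the instance is *oblivious*.

The learner sees $\alpha_t$ and chooses $x_t\in\mathcal X$. It then receives feedback at $x_t$ for $n\ge1$ fresh independent copies $\xi_t^1,\dots,\xi_t^n$ of $\xi$. We write $\mathbb E_t$ for expectation conditional on everything before these samples are drawn.

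**Definition 1** ([11]). An instance has variation budgets $V_f,V_\alpha\ge0$ if, surely,
$$\sum_{t=2}^T\sup_{x\in\mathcal X}\mathbb E_\xi|J_t(x,\xi)-J_{t-1}(x,\xi)|\le V_f,\qquad \sum_{t=2}^T|\alpha_t-\alpha_{t-1}|\le V_\alpha .$$

**Assumption 1.** Each $J_t(\cdot,\xi)$ is convex and continuous, with values in $[0,1]$.

**Assumption 2.** The diameter of $\mathcal X$ is at most $1$. First-order feedback consists of $J_t(x_t,\xi_t^i)$ and a subgradient $\nabla J_t(x_t,\xi_t^i)$ of norm at most $1$.

The unit constants are a normalization. If $|J_t|\le U$, subgradients are bounded by $G$ and the diameter is $D_x$, rescale $x$, shift the costs and divide them by $\max\{2U,GD_x\}$.

### A. CVaR

**Lemma 1** ([3], [20]). For a random variable $X\in[0,1]$ and $\alpha\in(0,1]$,
$$\mathrm{CVaR}_\alpha[X]=\min_{\nu\in[0,1]}\big\{\nu+\alpha^{-1}\mathbb E[X-\nu]_+\big\}.$$
Moreover, there is a function $\chi$ with values in $[0,1/\alpha]$ such that $\mathbb E\chi(X)=1$ and $\mathbb E[\chi(X)X]=\mathrm{CVaR}_\alpha[X]$.

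Put $C_t(x)=\mathrm{CVaR}_{\alpha_t}[J_t(x,\xi)]$. The dynamic regret is
$$\mathrm{DR}(T)=\sum_{t=1}^T\Big(C_t(x_t)-\min_{\mathcal X}C_t\Big),$$
and it never exceeds $T$.

For $z=(x,\nu)\in\mathcal Z:=\mathcal X\times[0,1]$ and any $\alpha>0$, define
$$H_t(z;\alpha)=\nu+\frac1\alpha\mathbb E_\xi[J_t(x,\xi)-\nu]_+,\qquad \hat H_t(z)=\nu+\frac1{n\alpha_t}\sum_{i=1}^n[J_t(x,\xi_t^i)-\nu]_+ .$$
Write $H_t(z)=H_t(z;\alpha_t)$. These functions are convex in $z$, and $C_t(x)=\min_\nu H_t(x,\nu)$.

### B. The regret rate

Our bounds depend on
$$\sigma^2=1+\frac1{n\underline\alpha},\qquad \tau=\frac T{\sigma^2},\qquad F=\frac{V_f}{\underline\alpha},\qquad W=\frac{V_\alpha}{\underline\alpha},\qquad \Lambda=\ln\frac{\bar\alpha}{\underline\alpha}.$$
Let $\rho(\tau,\Lambda)$ be the smaller of $1$ and
$$\max\left\{\frac1{\sqrt\tau},\ \Big(\frac F\tau\Big)^{\frac13},\ \Big(\frac{\min\{W,\Lambda\}}{\tau^2}\Big)^{\frac15},\ \min\Big\{\Big(\frac{FW}{\tau^2}\Big)^{\frac16},\Big(\frac{F^2\Lambda}{\tau^2}\Big)^{\frac17}\Big\}\right\}.\tag{1}$$
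For fixed $\underline\alpha<\bar\alpha$ and any $n$, the quantity $T\rho(\tau,\Lambda)$ has the order stated in the abstract.

## III. First-Order Case

### A. First-order algorithm

Assume $\tau\ge1$, since otherwise the regret bound is trivial. The algorithm averages a set of experts. Each expert divides the rounds into groups and runs a separate gradient descent in every group.

An expert is a pair $e=(M,N)$ of powers of two with $1\le M\le N\le\tau$. Its parameters are
$$\epsilon_e=\sqrt{N/\tau},\qquad \eta_e=\epsilon_e/\sigma^2,\qquad m_e=\lceil T/N\rceil,\qquad w_e=\epsilon_eN/M .$$
Note that $1/\eta_e=T\epsilon_e/N$. The subscript $0$ refers to the expert $(1,1)$.

Expert $e$ cuts the horizon into at most $M$ consecutive *epochs* of length $\lceil T/M\rceil$, the last possibly shorter. Its *cells* of depth $k\ge0$ are the intervals
$$\big[\,iw_e2^{-k},\,(i+1)w_e2^{-k}\big),\qquad i\in\mathbb Z .$$
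Round $t$ is assigned to the cell of least depth that contains $\ln\alpha_t$ and has received fewer than $m_e$ rounds in the current epoch. A *group* is the nonempty set of rounds assigned to one cell in one epoch. Frequently used risk levels are therefore resolved more finely.

To construct the gradient estimate, define for $q\in\mathcal Q_t:=[0,1/(n\alpha_t)]^n$
$$L_t(z,q)=\nu+\sum_{i=1}^nq_i\big(J_t(x,\xi_t^i)-\nu\big).$$
This function is convex in $z$, and its maximum over $q$ is $\hat H_t(z)$. The exact maximizer can give a gradient of size $1/\alpha_t$ however large $n$ is, so we penalize the total weight $|q|$. Given expert weights $p_{t,e}$, let
$$\psi_e(s)=\min\{\eta_es^2,2s\},\qquad \Psi_t(s)=4\psi_0(s)+\sum_ep_{t,e}\psi_e(s).$$

**Algorithm 1: First-order risk-averse learning**

*Require:* $T$, $n$ and $\underline\alpha$. Set $p_{1,e}\propto1/(MN)$. For $t=1,\dots,T$:

1. Observe $\alpha_t$. Each expert reports the iterate $z_{t,e}\in\mathcal Z$ of its current group. A new group starts at a fixed point of $\mathcal Z$.
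2. Set $z_t=(x_t,\nu_t)=\sum_ep_{t,e}z_{t,e}$. Play $x_t$ and observe the samples.
3. Choose $q_t\in\arg\max_{q\in\mathcal Q_t}\{L_t(z_t,q)-\Psi_t(1+|q|)\}$, and set
$$s_t=1+|q_t|,\qquad g_t=\Big(\sum_iq_{t,i}\nabla J_t(x_t,\xi_t^i),\ 1-|q_t|\Big).$$
4. Each expert replaces the iterate of its current group by $\mathcal P_{\mathcal Z}(z_{t,e}-\eta_eg_t)$.
5. Set $p_{t+1,e}\propto p_{t,e}\exp(-\eta_0\ell_{t,e}/2)$, where $\ell_{t,e}=\langle g_t,z_{t,e}\rangle-\psi_e(s_t)+4\epsilon_e$.

Each round requires $\mathcal O(\log^2T)$ projections. In Step 3, for a given $|q|$ it is optimal to put weight on the largest costs first. After sorting, this step maximizes a piecewise quadratic function of one variable.

### B. Regret analysis

Let $z_t^*(\alpha)$ be the least-norm minimizer of $H_t(\cdot\,;\alpha)$ on $\mathcal Z$, and let $\nu_t^*(\alpha)$ be its last coordinate. The first lemma bounds the loss from using the solution for a nearby risk level. The bound is a product of two increments, one of which telescopes over cells.

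**Lemma 2.** The function $\nu_t^*$ is nonincreasing. For $0<a\le\alpha\le a'$,
$$H_t(z_t^*(a);\alpha)-\min_{\mathcal Z}H_t(\cdot\,;\alpha)\le\ln(a'/a)\,\big(\nu_t^*(a)-\nu_t^*(a')\big).$$

Let $\Gamma_e$ denote the number of groups of expert $e$. The next lemma shows that some expert has few groups and a small approximation error. It concerns only the partition and holds for any value $\tau\in[1,T]$.

**Lemma 3.** Suppose $\rho=\rho(\tau,\Lambda)<1$. Let $N$ and $M$ be the largest powers of two not exceeding $\tau\rho^2$ and $\max\{1,F/\rho\}$, respectively. Then $e=(M,N)$ is an expert, $\epsilon_e\le\rho$, and
$$\Gamma_e\,T\epsilon_e/N\le8T\rho .$$
There are also points $u_t\in\mathcal Z$, constant on each group of $e$ and determined before the samples of round $t$, such that
$$\sum_{t=1}^T\Big(H_t(u_t)-\min_{\mathcal X}C_t\Big)\le12T\rho .$$

The next two lemmas control the optimization and sampling errors. Put $\bar\epsilon_t=\sum_ep_{t,e}\epsilon_e$.

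**Lemma 4.** For every expert $e$ and every sequence $u_t\in\mathcal Z$ that is constant on its groups,
$$\sum_{t=1}^T\big(\langle g_t,z_t-u_t\rangle-\Psi_t(s_t)+4\bar\epsilon_t\big)\le\frac{\Gamma_e}{\eta_e}+9T\epsilon_e .$$

**Lemma 5.** Let $S_t,Y_t$ be adapted random variables. Suppose that, conditionally on the past, $S_t$ is a sum of independent terms in $[0,\sigma^2]$. Let $\sigma^2\ln(2/\gamma)\le T$ and $B=\sigma\sqrt{T\ln(2/\gamma)}$. Each conclusion below holds with probability at least $1-\gamma/2$.

1. If $\sum_t\mathbb E_tS_t\le2T$ surely, then $\sum_t(S_t-\mathbb E_tS_t)\le\frac92B$.
2. If $\mathbb E_tS_t=2$ and $|Y_t|\le S_t$, then $\sum_t(\mathbb E_tY_t-Y_t)\le\frac{25}4B$.

**Theorem 1.** Let Assumptions 1 and 2 hold. For every $n\ge1$ and all budgets $V_f,V_\alpha$, Algorithm 1 satisfies
$$\mathbb E\,\mathrm{DR}(T)\le45\,T\rho(\tau,\Lambda).$$
Moreover, for every $\gamma\in(0,1)$, with probability at least $1-\gamma$,
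$$\mathrm{DR}(T)\le45\,T\rho(\tau,\Lambda)+74\,\sigma\sqrt{T\ln(2/\gamma)} .$$

*Proof.* We may assume $\rho=\rho(\tau,\Lambda)\le1/12$. Take $e$ and $u_t$ from Lemma 3. Let $\chi_t$ be the function of Lemma 1 for $J_t(x_t,\xi)$ at level $\alpha_t$. For the analysis only, define
$$q_{t,i}^\circ=\frac{\chi_t(J_t(x_t,\xi_t^i))}n,\qquad S_t=1+|q_t^\circ|,\qquad Y_t=L_t(z_t,q_t^\circ)-\Psi_t(S_t).$$
Then $q_t^\circ\in\mathcal Q_t$ and $\mathbb E_tL_t(z_t,q_t^\circ)=C_t(x_t)$. Also
$$\mathbb E_tS_t=2,\qquad \mathbb E_tS_t^2\le4+\frac1{n\alpha_t}\le4\sigma^2.$$
Hence $\mathbb E_t\psi_{e'}(S_t)\le4\epsilon_{e'}$ for every expert $e'$, and
$$\mathbb E_tY_t\ge C_t(x_t)-16\epsilon_0-4\bar\epsilon_t .\tag{2}$$

The vector $g_t$ is a subgradient of $L_t(\cdot,q_t)$ at $z_t$, and $L_t(\cdot,q_t)\le\hat H_t$. The choice of $q_t$ therefore gives
$$Y_t\le L_t(z_t,q_t)-\Psi_t(s_t)\le\hat H_t(u_t)+\langle g_t,z_t-u_t\rangle-\Psi_t(s_t).\tag{3}$$
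Combine (2) and (3), sum over $t$, and apply Lemmas 3 and 4. Since $\epsilon_0\le\epsilon_e\le\rho$,
$$\mathrm{DR}(T)\le12T\rho+\frac{\Gamma_e}{\eta_e}+9T\epsilon_e+16T\epsilon_0+\mathcal M\le45T\rho+\mathcal M,$$
where
$$\mathcal M=\sum_t\big(\hat H_t(u_t)-H_t(u_t)\big)+\sum_t(\mathbb E_tY_t-Y_t).$$
As $\mathbb E\mathcal M=0$, the first claim follows.

For the second claim we may assume $\sigma^2\ln(2/\gamma)\le T$. Both $\hat H_t(u_t)$ and $S_t$ are conditionally sums of independent terms in $[0,\sigma^2]$. Lemma 3 gives $\sum_tH_t(u_t)\le T+12T\rho\le2T$. Moreover, $|L_t(z_t,q_t^\circ)|\le S_t$ and $0\le\Psi_t(S_t)\le10S_t$, so $|Y_t|\le11S_t$.

Apply part 1 of Lemma 5 to $\hat H_t(u_t)$ and part 2 to $Y_t/11$. With probability at least $1-\gamma$, we get $\mathcal M\le(\frac92+\frac{275}4)B\le74B$. ∎

**Remark 1.** Fix $\underline\alpha$ and put $V=V_f+V_\alpha$. Since $T^{3/5}V^{1/5}=(\sqrt T)^{2/5}(T^{2/3}V^{1/3})^{3/5}$, we always have $T\rho=\mathcal O(\sqrt T+T^{2/3}V^{1/3})$. The term $\sqrt T$ is absorbed when $V\ge T^{-1/2}$, which the interval length chosen in [11] requires. Thus Theorem 1 with $n=1$ already attains the bound of [11, Theorem 1] for every sampling parameter. Table I lists regimes where the improvement is polynomial.

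### C. Lower bounds

Let $\underline\rho=\rho(\tau,\min\{\Lambda,1\})$. In this subsection and the associated proofs, we abbreviate $\underline\rho$ to $\rho$.

The hard instances have $M$ epochs. In each epoch the risk level visits $K$ values, and each value poses a separate learning problem.

**Lemma 6.** There are positive integers $M,K,\Delta$ and a number $\lambda\in[0,\min\{\Lambda,1\}]$ such that
$$(M-1)\rho\le F,\qquad 2M\lambda\le W,\qquad K^2\le\max\{1,\lambda/\rho\},$$
$$T/2\le MK\Delta\le T,\qquad \Delta\min\{1,n\underline\alpha\}\le12/\rho^2 .$$

Each epoch consists of blocks $k=0,\dots,K-1$ of $\Delta$ rounds. Block $k$ has risk level
$$a_k=\underline\alpha(1+k\lambda/K)\le\min\{\bar\alpha,2\underline\alpha\}.$$
Nothing changes after round $MK\Delta$, and we ignore the nonnegative regret incurred there. The risk-level variation is at most $2M\lambda\underline\alpha\le V_\alpha$.

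Let $x=(v,y)\in[0,1]\times\mathcal Y$, where $\mathcal Y$ is a convex body in the unit ball. For each epoch we will choose convex $1$-Lipschitz functions $h_0,\dots,h_{K-1},b$ on $\mathcal Y$, all bounded in absolute value by $\rho/8$. Set
$$f(v,y)=\max_{0\le j<K}\Big\{\frac{\lambda j}Kv-\frac{\lambda j^2}{2K^2}+h_j(y)\Big\}+b(y),\tag{4}$$
$$J(x,\xi)=\begin{cases}3+f(v,y)+\langle\zeta,(1,y)\rangle&\text{with probability }\underline\alpha,\\ -v-\upsilon&\text{otherwise.}\end{cases}\tag{5}$$
Here $\upsilon$ is uniform on $[0,1]$, and $\zeta$ is a centered random vector with $\|\zeta\|\le1$. Both are independent of the branch. We call a sample from the first branch a *tail sample*, and we tell the learner which samples are tail samples.

The function variation is at most $(M-1)\underline\alpha\rho/2\le V_f/2$. The range, subgradients and diameter are bounded by universal constants. Normalizing as in Section II therefore preserves the budgets and loses only a universal factor in regret.

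Define $\mathrm{gap}_k(y)=(h_k+b)(y)-\min_{\mathcal Y}(h_k+b)$.

**Lemma 7.** For each $v$, there is a set of at most two indices, depending only on $v$, that contains every maximizer in (4). In block $k$, playing $(v,y)$ incurs regret at least $\frac12\mathrm{gap}_k(y)$.

For the low-dimensional bounds, put
$$Q=20(d+\ln T),\qquad \delta=\frac{\rho}{13\sqrt Q}.$$
Draw $\zeta$ from $\mathcal N(0,I_d/Q)$, and replace it by $0$ if its norm exceeds $1$. Let the functions of each epoch be indexed by a fresh uniform vector $\omega$ of $K$ bits. Write $\omega^{(k)}$ for $\omega$ with bit $k$ flipped.

**Lemma 8.** In this setting, let $n\underline\alpha\le1$ and suppose that the following hold for all $\omega$ and $x=(v,y)$.

1. The feedback of a tail sample is a fixed function of $x$ and $\mu_\omega(x)+\zeta$, where $\sum_k\|\mu_\omega(x)-\mu_{\omega^{(k)}}(x)\|^2\le13\delta^2$.
2. For every $k$, the values of $\mathrm{gap}_k(y)$ under $\omega$ and $\omega^{(k)}$ sum to at least $\beta$.

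Then every learner has expected regret at least $T\beta/20$, averaged over the bits.

**Theorem 2.** Fix $T,n,\underline\alpha,\bar\alpha,V_f,V_\alpha$. Consider any randomized first-order learner, which may know these parameters and all risk levels in advance. In each case below, there are a domain and an oblivious instance within the budgets, satisfying Assumptions 1 and 2, on which the stated bound holds.

1. If $d\ge100/\underline\rho^2$, and in particular if $d\ge100T$, then $\mathbb E\,\mathrm{DR}(T)\ge cT\underline\rho$.
2. If $n\underline\alpha\le1$ and $d\ge3$, then $\mathbb E\,\mathrm{DR}(T)\ge cT\underline\rho^{\,1+1/(d-2)}/\sqrt{d+\ln T}$.

The costs can be taken continuously differentiable in $x$. In case 1, they also have densities bounded above and away from zero on their supports, with bounds depending only on $\underline\alpha$.

*Proof.* It suffices to bound the regret averaged over a random instance. Unused coordinates can be added to reach a larger dimension.

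*Case 1.* Let $r=\lceil96/\rho^2\rceil$ and $\mathcal Y=[-r^{-1/2},r^{-1/2}]^r$. In each epoch draw independent uniform signs $\omega_{k,i}$, and set
$$h_k(y)=\max_{1\le i\le r}\omega_{k,i}y_i,\qquad b=0 .$$
Let the first coordinate of $\zeta$ be uniform on $[-1,1]$ and the others zero. Then (5) is a mixture of uniform laws on disjoint intervals, which gives the density claim.

In a round with at least one tail sample, do the following for each of the at most two indices $j$ from Lemma 7. Order the coordinates by decreasing $|y_i|$, breaking ties by index. Reveal the signs $\omega_{j,i}$ in this order, stopping at the first $i$ with $\omega_{j,i}y_i\ge0$.

If the scan stops at $i$, that coordinate attains the maximum defining $h_j(y)$. If it never stops, all signs of $h_j$ have been revealed. In both cases the revealed signs determine $h_j(y)$ and a subgradient. They therefore determine $f(x)$ and a subgradient of $f$, which we use for all tail samples of the round.

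Conditionally on the revealed information, the remaining signs are independent and uniform. Each newly revealed sign stops its scan with probability at least $1/2$. A round with a tail sample thus reveals at most four new signs in expectation, whatever the value of $n$. By Lemma 6, the expected number revealed in an epoch is at most
$$4K\Delta\min\{1,n\underline\alpha\}\le48K/\rho^2\le Kr/2 .$$
Let $E_k$ be the event that all $r$ signs of $h_k$ are revealed by the end of the epoch. Then $\sum_k\mathbb P(E_k)\le K/2$.

If a sign of $h_k$ is still hidden when $y_t$ is chosen, then $h_k(y_t)\ge0$ with conditional probability at least $1/2$. On the other hand, $\min h_k=-r^{-1/2}$. By Lemma 7, each round of block $k$ has expected regret at least $(1-\mathbb P(E_k))/(4\sqrt r)$. Therefore
$$\mathbb E\,\mathrm{DR}(T)\ge\frac{MK\Delta}{8\sqrt r}\ge\frac{T\rho}{160}.$$

*Case 2.* Let $\mathcal Y$ be the unit ball of $\mathbb R^{d-1}$, and put $\theta=K^{-1/(d-2)}$. By comparing volumes, a maximal $\theta$-separated subset of the unit ball of $\mathbb R^{d-2}$ has at least $K$ points. Lifting them to a hemisphere gives unit vectors $\phi_0,\dots,\phi_{K-1}\in\mathbb R^{d-1}$ at mutual distance at least $\theta$.

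Put $\kappa=\theta^2/8$. Since $K^2\le1/\rho$, we have $\kappa\ge\rho^{1/(d-2)}/8$. Define
$$\pi_k(y)=\frac{\langle\phi_k,y\rangle-1+\kappa}\kappa\le1 .$$
If $y\in\mathcal Y$ and $\pi_k(y)>0$, then $\|y-\phi_k\|^2<2\kappa=\theta^2/4$. The caps $\{\pi_k>0\}$ are therefore disjoint. For $\omega\in\{0,1\}^K$, set
$$h_k=-\delta\kappa\pi_k,\qquad b=\delta\kappa\sum_k\omega_k[\pi_k]_+^2 .$$
These functions are convex, $2\delta$-Lipschitz, and bounded in absolute value by $2\delta\le\rho/8$.

The maximum in (4), and hence $\partial_vf$, does not depend on $\omega$. Take
$$\mu_\omega(x)=\big(f(x)-\langle\nabla_yf(x),y\rangle,\ \nabla_yf(x)\big).$$
Flipping bit $k$ affects this vector only in cap $k$. There, its two components change by at most $3\delta$ and $2\delta$. Condition 1 of Lemma 8 follows.

Next, $h_k+b\ge\delta\kappa(\omega_k[\pi_k]_+^2-\pi_k)$, with equality in cap $k$. That cap contains points with $\pi_k=1$ and with $\pi_k=1/2$. The minimum of $h_k+b$ is thus $-\delta\kappa$ if $\omega_k=0$ and $-\delta\kappa/4$ if $\omega_k=1$. The two gaps sum to at least
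$$\delta\kappa\big([\pi_k]_+^2-2\pi_k+\tfrac54\big)\ge\delta\kappa/4 .$$
Lemma 8 with $\beta=\delta\kappa/4$ gives the bound.

The passage to differentiable costs is proved in the Appendix. ∎

**Remark 2.** We have $\rho(\tau,\Lambda)\le\max\{1,\Lambda\}^{1/5}\underline\rho$. Consequently, when $\bar\alpha/\underline\alpha$ is bounded, Theorems 1 and 2 determine the dimension-free minimax regret up to a constant, uniformly in $T,n,\underline\alpha,V_f,V_\alpha$. For wider ranges of risk levels, the gap is of order at most $(\ln(1/\underline\alpha))^{1/5}$. The sample size enters only through $\sigma^2$, so increasing it beyond $1/\underline\alpha$ changes the rate by at most a constant factor.

**Remark 3.** Let $n=1$. Since $\underline\rho\ge T^{-1/2}$, case 2 with $d=\lceil3+\ln T\rceil$ gives the lower bound $cT\underline\rho/\sqrt{\ln(2T)}$. In a fixed dimension $d\ge3$, the exponents of $T$ in the upper and lower bounds differ by at most $1/(2d-4)$.

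## IV. Zeroth-Order Case

The learner now observes only the single value $J_t(x_t,\xi_t)$, so $n=1$. We assume that the instance is oblivious and that $\mathcal X$ has nonempty interior. Within each group, we replace gradient descent by a bandit algorithm.

**Lemma 9** ([21, Theorem 1]). Let $m$ convex losses with values in $[0,1]$ be fixed in advance on a convex body in $\mathbb R^{d'}$. There is an algorithm that observes one value per round and, with probability at least $1-\gamma'$, has regret at most $(d')^{3.5}\sqrt m\,\mathrm{polylog}(m,d',1/\gamma')$ against the best fixed point.

### A. Zeroth-order algorithm

Fix $\gamma\in(0,1)$, and take $d'=d+1$ and $\gamma'=\gamma/(2T)$. Choose $R=\tilde{\mathcal O}(d^{3.5})$ such that $R\ge\sqrt{2\ln(2/\gamma)}$ and the bound in Lemma 9 is at most $R\sqrt m$ for all $m\le T$. Put $\tau_0=T\underline\alpha^2/R^2$.

**Algorithm 2: Zeroth-order risk-averse learning**

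*Require:* $T,\gamma,\underline\alpha,\bar\alpha,V_f,V_\alpha$. If $\rho(\tau_0,\Lambda)=1$, play arbitrarily. Otherwise, use the partition of the expert $e$ in Lemma 3, with $\tau_0$ in place of $\tau$. For $t=1,\dots,T$:

1. Observe $\alpha_t$ and find the current group. For a new group, start a copy of the algorithm of Lemma 9 on $\mathcal Z$ with horizon $m_e$.
2. Obtain $z_t=(x_t,\nu_t)$ from the current copy and play $x_t$.
3. Return to that copy the loss $\underline\alpha\hat H_t(z_t)\in[0,1]$.

### B. Regret analysis

**Theorem 3.** Let Assumption 1 hold.

1. With probability at least $1-\gamma$, Algorithm 2 satisfies $\mathrm{DR}(T)\le25\,T\rho(\tau_0,\Lambda)$.
2. For every $d\ge2$ and every zeroth-order learner, there are a domain and an oblivious instance within the budgets, with Lipschitz costs, on which $\mathbb E\,\mathrm{DR}(T)\ge cT\underline\rho/\sqrt{\ln(2T)}$.

*Proof.* For part 1, write $\rho=\rho(\tau_0,\Lambda)$ and assume $\rho<1$. Condition on all the $\xi_t$. The groups and their loss functions are then fixed. Pad short groups with zero losses.

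By Lemma 9, a union bound and Lemma 3, with probability at least $1-\gamma/2$,
$$\sum_t\big(\hat H_t(z_t)-\hat H_t(u_t)\big)\le\frac{\Gamma_eR\sqrt{m_e}}{\underline\alpha}\le\sqrt2\,\frac{\Gamma_eT\epsilon_e}N\le12T\rho .$$
Now remove the conditioning. Each summand on the left has absolute value at most $1/\underline\alpha$ and conditional mean $H_t(z_t)-H_t(u_t)$. By the Azuma–Hoeffding inequality, with probability at least $1-\gamma/2$, replacing $\hat H_t$ by $H_t$ adds at most
$$\sqrt{2T\ln(2/\gamma)}/\underline\alpha\le T/\sqrt{\tau_0}\le T\rho .$$
Finally, use $C_t(x_t)\le H_t(z_t)$ and add the approximation error $12T\rho$ from Lemma 3.

For part 2, it suffices to take $d=2$. Use (4) and (5) with $\mathcal Y=[-1,1]$, $b=0$ and $h_k(y)=\delta\omega_ky$, where $\omega_k=\pm1$. The observed value of a tail sample is a function of $x$ and $\mu_\omega(x)+\zeta$, with $\mu_\omega(x)=(f(x),0)$.

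By Lemma 7, at most two bits affect $f(x)$, each by at most $2\delta$. Condition 1 of Lemma 8 therefore holds. Condition 2 holds with $\beta=2\delta$, and the claim follows. ∎

Table I compares the rates for a fixed interval of risk levels. It omits logarithmic factors and, for zeroth-order feedback, dimensional factors. The entries for [11] use its most favorable sampling parameter.

**Table I: Order of Regret**

| $V_f$ | $V_\alpha$ | First-order [11] | Zeroth-order [11] | Theorems 1 and 3, one sample |
|---|---|---|---|---|
| $0$ | $1$ | $T^{2/3}$ | $T^{4/5}$ | $T^{3/5}$ |
| $0$ | $T$ | $T$ | $T$ | $T^{3/5}$ |
| $1$ | $1$ | $T^{2/3}$ | $T^{4/5}$ | $T^{2/3}$ |
| $1$ | $T^{1/5}$ | $T^{11/15}$ | $T^{21/25}$ | $T^{7/10}$ |
| $1$ | $T$ | $T$ | $T$ | $T^{5/7}$ |
| $T^{1/2}$ | $T$ | $T$ | $T$ | $T^{6/7}$ |

## V. Conclusion

We determined the dimension-free minimax dynamic regret of first-order CVaR learning with drifting costs and risk levels in a fixed interval. The cost of changing the risk level saturates as $V_\alpha$ grows, and one sample per round attains the optimal rate. The same exponents are optimal for one function value per round in every fixed dimension $d\ge2$.

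Our results do not determine the exact first-order exponents in small fixed dimension, or whether the factor $\Lambda^{1/5}$ is necessary. In the zeroth-order case, they leave open the optimal dependence on $d$ and $\underline\alpha$ and adaptation to unknown budgets.

## Appendix

*Proof of Lemma 2.* Drop the subscript $t$. The quantity $\alpha H(z;\alpha)-\alpha\nu$ does not depend on $\alpha$. Hence
$$\begin{aligned}0&\le\alpha\big[H(z^*(a);\alpha)-H(z^*(\alpha);\alpha)\big]\\&=a\big[H(z^*(a);a)-H(z^*(\alpha);a)\big]+(\alpha-a)\big(\nu^*(a)-\nu^*(\alpha)\big)\\&\le(\alpha-a)\big(\nu^*(a)-\nu^*(\alpha)\big).\end{aligned}$$
This proves monotonicity. Now divide by $\alpha$, and use $1-a/\alpha\le\ln(a'/a)$ and $\nu^*(\alpha)\ge\nu^*(a')$. ∎

*Proof of Lemma 3.* Put $M_0=\max\{1,F/\rho\}$. Since $\rho<1$, it is at least each of the four terms in (1). The first two give $M_0\le\tau\rho^2$, so $M\le N\le\tau$. Clearly $\epsilon_e\le\rho$. The third term if $M_0=1$, and the fourth otherwise, gives
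$$M_0\min\{W,M_0\Lambda\}\le\tau^2\rho^5.\tag{6}$$

We first count groups. The lengths of the ranges of $\ln\alpha_t$ in the different epochs sum to at most $\min\{W,M\Lambda\}$. Thus at most $2M+\min\{W,M\Lambda\}/w_e$ groups have depth zero. Every other group belongs to one of the two children of a cell that has received $m_e$ rounds in the same epoch. Over all epochs, there are at most $T/m_e\le N$ such full cells. Therefore
$$\Gamma_e\le4N+\frac{M\min\{W,M\Lambda\}}{\epsilon_eN}.$$
By (6) and $N\ge\tau\rho^2/2$,
$$\frac{\Gamma_eT\epsilon_e}N\le4T\epsilon_e+\frac{T\tau^2\rho^5}{N^2}\le8T\rho .$$

Next consider an epoch starting at time $t_0$. For a round assigned to the cell $[\ln a,\ln a')$, set $u_t=z_{t_0}^*(a)$. Cells of equal depth are disjoint, and $\nu_{t_0}^*$ is monotone with values in $[0,1]$. Its decrements over those cells therefore sum to at most $1$. Each cell receives at most $m_e$ rounds, so Lemma 2 gives
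$$\sum_{t\text{ in the epoch}}\Big(H_{t_0}(u_t;\alpha_t)-\min_{\mathcal Z}H_{t_0}(\cdot\,;\alpha_t)\Big)\le\sum_{k\ge0}m_ew_e2^{-k}=2m_ew_e .$$

Let $V'$ be the function variation within the epoch. Then $|H_t(z;\alpha_t)-H_{t_0}(z;\alpha_t)|\le V'/\underline\alpha$ for all $z$. Replacing $H_{t_0}$ by $H_t$ thus adds at most $2V'/\underline\alpha$ per round. Summing over epochs, the total error is at most
$$2Mm_ew_e+2\lceil T/M\rceil F\le4T\epsilon_e+\frac{4TF}M\le12T\rho,$$
where the last step uses $M\ge F/(2\rho)$. ∎

*Proof of Lemma 4.* We have $\|g_t\|\le\sqrt2s_t$, and $\mathcal Z$ has diameter at most $\sqrt2$. Write $z=z_{t,e}$ and $z^+=\mathcal P_{\mathcal Z}(z-\eta_eg_t)$. Optimality of the projection gives
$$\langle g_t,z-u_t\rangle\le\frac{\|z-u_t\|^2-\|z^+-u_t\|^2}{2\eta_e}+\Big(\langle g_t,z-z^+\rangle-\frac{\|z-z^+\|^2}{2\eta_e}\Big).$$
The term in parentheses is at most $\eta_es_t^2$ and at most $2s_t$. Telescoping within each group yields
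$$\sum_t\big(\langle g_t,z_{t,e}-u_t\rangle-\psi_e(s_t)\big)\le\Gamma_e/\eta_e .\tag{7}$$

For fixed $t$, the losses $\ell_{t,e'}$ lie in an interval of length $2s_t+2s_t+4\le8s_t$. Hoeffding's lemma and this range bound give
$$\sum_{e'}p_{t,e'}\ell_{t,e'}+\frac2{\eta_0}\ln\sum_{e'}p_{t,e'}\exp\Big(-\frac{\eta_0\ell_{t,e'}}2\Big)\le\min\{4\eta_0s_t^2,8s_t\}=4\psi_0(s_t).$$
The logarithms telescope, so
$$\sum_t\Big(\sum_{e'}p_{t,e'}\ell_{t,e'}-4\psi_0(s_t)\Big)\le\sum_t\ell_{t,e}+\frac2{\eta_0}\ln\frac1{p_{1,e}} .\tag{8}$$
The summand on the left equals $\langle g_t,z_t\rangle-\Psi_t(s_t)+4\bar\epsilon_t$. Since $p_{1,e}\ge1/(4N^2)$ and $\ln(2N)\le\frac54\sqrt N$, the last term is at most $4T\ln(2N)/\sqrt\tau\le5T\epsilon_e$. Subtract $\sum_t\langle g_t,u_t\rangle$ from (8) and apply (7). ∎

*Proof of Lemma 5.* Let $\theta=\sqrt{\ln(2/\gamma)/T}/(4\sigma)$, so that $\theta\sigma^2\le1/4$. Independence and the inequality $\exp(y)\le1+y+y^2$ on $[0,1]$ give
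$$\mathbb E_t\exp(\theta S_t)\le\exp\big(\theta(1+\theta\sigma^2)\mathbb E_tS_t\big).\tag{9}$$
Apply Markov's inequality to the associated exponential supermartingale. With probability at least $1-\gamma/2$, the sum in part 1 is at most $2\theta\sigma^2T+\ln(2/\gamma)/\theta=\frac92B$.

For part 2, put $\varphi(y)=\exp(y)-1-y$. The exponent on the right of (9) is at most $\frac52\theta\le1$. Hence
$$\mathbb E_t\varphi(\theta S_t)\le2\theta^2\sigma^2+\tfrac{25}4\theta^2\le9\theta^2\sigma^2 .$$
Since $\varphi(-\theta Y_t)\le\varphi(\theta S_t)$, it follows that
$$\mathbb E_t\exp(-\theta Y_t)\le\exp(-\theta\mathbb E_tY_t+9\theta^2\sigma^2).$$
The same supermartingale argument gives the bound $9\theta\sigma^2T+\ln(2/\gamma)/\theta=\frac{25}4B$. ∎

*Proof of Lemma 6.* Put $\Lambda_1=\min\{\Lambda,1\}$ and
$$M_0=\max\{1,F/\rho\},\qquad \lambda=\min\{\Lambda_1,W/(2M_0)\},\qquad K_0=\max\{1,\sqrt{\lambda/\rho}\}.$$
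The number $\rho$ is bounded above by at least one of the four terms in (1), evaluated at $\Lambda_1$. If this is the first or second term, then $\tau\rho^2\le M_0$. If it is the third or fourth, then
$$\tau^2\rho^5\le M_0\min\{W,M_0\Lambda_1\}\le2M_0^2\lambda .$$
In all cases, $\tau\rho^2\le\sqrt2M_0K_0$.

Set $K=\lfloor K_0\rfloor$, which is at most $T$ because $\rho\ge T^{-1/2}$. Then set $M=\min\{\lfloor M_0\rfloor,\lfloor T/K\rfloor\}$ and $\Delta=\lfloor T/(MK)\rfloor$. All claims except the last are immediate.

For the last, $MK\ge\min\{M_0K_0/4,T/2\}\ge\tau\rho^2/6$, so $\Delta\le6\sigma^2/\rho^2$. Finally, $\min\{1,n\underline\alpha\}\le2/\sigma^2$. ∎

*Proof of Lemma 7.* The first claim is trivial for $K=1$. For $K\ge2$, the affine part of term $j$ in (4) equals
$$\frac{\lambda v^2}2-\frac{\lambda(j-Kv)^2}{2K^2}.$$
Suppose $|j-\min\{Kv,K-1\}|\ge1$. Moving $j$ one step toward $Kv$ increases this part by at least $\lambda/(2K^2)\ge\rho/2$, and changes $h_j(y)$ by at most $\rho/4$. Such a $j$ is not a maximizer. This leaves at most two indices, and only $j=k$ when $v=k/K$.

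In (5), tail samples are positive and all other samples are nonpositive. The worst $a_k$-fraction of outcomes thus consists of the whole first branch and mass $\underline\alpha k\lambda/K$ from the second. Up to a constant independent of $x$, the CVaR in block $k$ is
$$\frac{\underline\alpha}{a_k}\Big(f(v,y)-\frac{\lambda k}Kv+\frac{\lambda k^2}{2K^2}\Big).$$
The expression in parentheses is at least $(h_k+b)(y)$, with equality at $v=k/K$. Since $\underline\alpha/a_k\ge1/2$, the second claim follows. ∎

*Proof of Lemma 8.* Fix an epoch and the bits of all other epochs. Let $P_\omega$ be the law of the interaction up to the end of this epoch. Let $P'_\omega$ be the corresponding law with untruncated Gaussian noise.

By Lemma 6, the epoch contains at most $12K/\rho^2$ tail samples in expectation. The chain rule, data processing and condition 1 give
$$\sum_k\mathrm{KL}\big(P'_\omega\,\|\,P'_{\omega^{(k)}}\big)\le\frac Q2\cdot13\delta^2\cdot\frac{12K}{\rho^2}\le\frac K2 .$$
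By the inequalities of Pinsker and Jensen, the total variation distance between these laws, averaged over $k$, is at most $1/2$.

For a standard Gaussian vector $Z\in\mathbb R^d$,
$$\mathbb P(\|Z\|^2>Q)\le2^{d/2}\exp(-Q/4)\le\frac1{100T}.$$
The expected total number of tail samples is at most $T$. Truncation therefore changes each law by at most $0.01$ in total variation. The average of $\mathrm{TV}(P_\omega,P_{\omega^{(k)}})$ over $k$ is thus at most $0.52$.

For a round in block $k$, condition 2 implies that the expected gaps under $P_\omega$ and $P_{\omega^{(k)}}$ sum to at least $\beta(1-\mathrm{TV}(P_\omega,P_{\omega^{(k)}}))$. Average over the bits and apply Lemma 7. The expected regret is at least $MK\Delta\cdot0.48\beta/4\ge T\beta/20$. ∎

The remaining step uses the following extension theorem.

**Lemma 10** ([22]). Let $\mathcal K\subset\mathbb R^d$ be compact, and let $f:\mathcal K\to\mathbb R$ and $g:\mathcal K\to\mathbb R^d$ be continuous. Suppose $f(x)\ge f(x')+\langle g(x'),x-x'\rangle$ for all $x,x'\in\mathcal K$, with equality only if $g(x)=g(x')$. Then some convex $\bar f\in C^1(\mathbb R^d)$ satisfies $\bar f=f$ and $\nabla\bar f=g$ on $\mathcal K$.

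*Proof of the differentiability claim in Theorem 2.* Add $\iota\|x\|^2$ to every function (4), for a small $\iota>0$. The new feedback is computable from the old, and the regret changes by $\mathcal O(\iota T)$. Fix the learner and a realization of the hidden bits for which the resulting lower bound holds.

Apply Lusin's theorem to the finite measure $A\mapsto\sum_t\mathbb P(x_t\in A)$. It gives a compact set $\mathcal K\subset\mathcal X$ on which the Borel subgradient selections of all epochs are continuous, and which contains all queries with probability at least $1-\iota$. Add a finite $\iota$-net of $\mathcal X$ to $\mathcal K$. This preserves compactness and continuity.

For each epoch, strict convexity verifies the hypothesis of Lemma 10, which supplies an extension $\bar f$. For small $\iota$, its gradients on $\mathcal K$ have norm below $3$. Define
$$\tilde f(x)=\min_{x'\in\mathbb R^d}\{\bar f(x')+3\|x-x'\|\}.$$
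The minimum is attained, since $\bar f$ has an affine minorant of slope below $3$. Every subgradient of $\tilde f$ at $x$ equals $\nabla\bar f(x')$ at a minimizer $x'$. Hence $\tilde f$ is convex, $3$-Lipschitz and continuously differentiable.

For $x\in\mathcal K$, the point $x'=x$ is a minimizer. Thus $\tilde f$ gives the original feedback on $\mathcal K$. Because $\mathcal K$ contains the net, $\tilde f$ is within $\mathcal O(\iota)$ of the original function on $\mathcal X$.

Use $\tilde f$ in (5). Under the natural coupling, the two interactions coincide with probability at least $1-\iota$, so their expected regrets differ by $\mathcal O(\iota T)$. The function variation is at most $(M-1)\underline\alpha(\rho/2+\mathcal O(\iota))$, and the density property is unchanged. Taking $\iota$ to be a sufficiently small multiple of $\rho$ completes the proof. ∎
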